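# On the Many-Body Potentials That Three-Body Descriptors Can Represent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-linear functions of 3-body descriptors are routinely used to model interactions of higher body order. These descriptors identify almost every atomic environment, but not all of them. We determine what the exceptions cost, for continuous scalar site potentials of finite body order and one chemical species. A potential coupling up to $K$ neighbours is a function of the exact 3-body correlation, with no regularity required of that function, if and only if each of its terms is a limit of polynomials in 2- and 3-body features. Environments with at most $3K$ neighbours decide the matter, and give a bound on the worst-case error that does not depend on resolution. For analytic potentials, summing over centres does not enlarge this class while the model cutoff is less than twice that of the target. For analytic 4-body potentials, the obstruction is present arbitrarily close to the ideal fcc shell. The corresponding classification is false for 4-body descriptors.

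---

Many machine-learning models of matter describe an atom through correlations of its neighbour density [2–4]. For an environment $\mathcal X=\{\mathbf r_j\}$, the $(\nu+1)$-body correlation $|\mathcal X^{(\nu)}\rangle$ is the unordered list of Gram matrices of all $\nu$-tuples of neighbours, repetitions included. The case $\nu=2$ lists the triangles $(r_j,r_k,\omega_{jk}=\hat{\mathbf r}_j\cdot\hat{\mathbf r}_k)$, and underlies the Behler–Parrinello symmetry functions and the SOAP power spectrum. The case $\nu=3$ corresponds to the parity-even bispectrum. Interactions among more atoms are either expanded explicitly, as in moment tensor potentials and the atomic cluster expansion [5,6], or left to a non-linear function $\mathcal F(|\mathcal X^{(2)}\rangle)$.

Pozdnyakov *et al.* [1] showed that the second strategy cannot always succeed, because distinct environments can share their triangles. Such degenerate pairs are now known up to $\nu=7$ [7]. These results concern which *structures* can be told apart. In this Letter we ask which *interactions* can be represented. Nigam *et al.* [8] observed that the Taylor series of an analytic $\mathcal F$ contains only products of its inputs, and difficulties with 4-body terms have been seen numerically and debated [9,10]. This does not settle the question. Whenever the distances $r_j$ are distinct, $|\mathcal X^{(2)}\rangle$ determines the environment [1], so *every* invariant property is a function of it outside a set of measure zero. We show that this small set nevertheless imposes all the constraints that the Taylor series suggests.

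Two families of environments account for these constraints. Let $R_\alpha$ be the rotation by $\alpha$ about the $z$ axis, and take arbitrary points $\mathbf w_1,\dots,\mathbf w_K$. A *twist* is the simultaneous replacement

$$
\{\mathbf w_a,R_\alpha\mathbf w_a,R_\beta\mathbf w_a\}\ \longrightarrow\ \{\mathbf w_a,R_{-\alpha}\mathbf w_a,R_{-\beta}\mathbf w_a\},\qquad a=1,\dots,K. \tag{1}
$$

This applies the classical factor-reversal mechanism for homometric sets [11] to coaxial rings, which also appear in Refs. [1,7]. For a *flip*, take $N$ equally spaced mirror planes through the $z$ axis. Place some regular $N$-gons around the axis, together with pairs of spectators, each pair symmetric about one of the mirrors. Then reflect all the polygons in one mirror and leave the spectators in place. For $N=2$, merging each spectator pair onto its mirror gives the construction of Fig. 1b in Ref. [1]. Neither operation changes $|\mathcal X^{(2)}\rangle$.

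To state what follows, let an environment be a finite set of distinct points of one species, with $0<r_j<r_c$. A *potential of order $K$* is

$$
E(\mathcal X)=\sum_{k=0}^K\ \sum_{j_1,\dots,j_k}V_k(\mathbf r_{j_1},\dots,\mathbf r_{j_k}). \tag{2}
$$

The kernels $V_k$ are symmetric, $O(3)$-invariant and continuous on $([0,r_c]\times S^2)^k$. Indices may repeat. Any expansion over distinct indices can be put in this form by changing the kernels below $V_K$. We call $E$ *analytic* if its kernels are real analytic for $0<r_j<r_c$. This covers the linear models of Refs. [5,6] when their radial functions are analytic on that interval.

A kernel is *$\nu$-factorizable* if it is a uniform limit of linear combinations of products $\prod_B U_B$. Here the blocks $B$ partition the arguments, each block has at most $\nu$ elements, and $U_B$ is a continuous $O(3)$-invariant function of the arguments in $B$. For $\nu=2$ we say *paired*. In each product of a paired kernel, no two angles share a bond.

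**Theorem 1.** *For a potential $E$ of order $K$, the following are equivalent.*

*(i) There is a function $\mathcal F$ with $E(\mathcal X)=\mathcal F(|\mathcal X^{(2)}\rangle)$ for all environments with at most $3K$ neighbours.*

*(ii) There is such a function for all environments.*

*(iii) Every kernel $V_k$ is paired.*

Proofs are given in the Supplementary material. The function $\mathcal F$ may be discontinuous, and it receives the correlation at infinite resolution. Even so, the only 4-body terms it can reproduce are limits of sums of terms that each involve just one of the three angles. In particular, no non-zero linear combination of bispectrum components with $l_1,l_2,l_3\ge1$ is representable.

The reason is a hidden symmetry. Let $H_l$ be the space of real spherical harmonics of degree $l$. The power spectrum of a density is unchanged by

$$
G=\prod_{l\ge1}O(H_l),
$$

which transforms each angular channel independently. A typical element of $G$ turns a set of atoms into something that is no longer a set of atoms, so $G$ has no evident bearing on $E$. Twists and flips, however, realize enough of $G$ on actual atoms to force invariance under the whole group. The invariants of $G$ are the paired kernels.

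The obstruction can be quantified. Let $\mu$ be any rotation-invariant probability measure on $0<r<r_c$, and let $d_\mu(V_K)$ be the distance in $L^2(\mu^K)$ from $V_K$ to the paired kernels.

**Theorem 2.** *There is a constant $c_K>0$, depending only on $K$, such that for every potential $E$ of order $K$, every $\mu$ and every function $\mathcal F$,*

$$
\sup_{|\mathcal X|\le3K}\big|E(\mathcal X)-\mathcal F(|\mathcal X^{(2)}\rangle)\big|\ \ge\ c_K\,d_\mu(V_K).
$$

*One may take $c_3=\sqrt{27/10}$.*

The constant does not deteriorate when the target contains high angular momenta. A conventional 4-body term $\sum_{j<k<l}U(\mathbf r_j,\mathbf r_k,\mathbf r_l)$ has $V_3=U/6$. Every 3-body model therefore misses it, on some environment with at most nine neighbours, by at least 27% of the root-mean-square size of the unpaired part of $U$.

The environments in Theorem 2 may contain unphysically close atoms. For analytic potentials of up to five bodies, small vibrations of an ordinary coordination shell are enough.

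**Theorem 3.** *Let $E$ be analytic and of order $K\le4$. Let $\mathcal X_0$ have a threefold rotation axis through the centre, and at least $3K$ atoms off that axis. If $E$ is a function of $|\mathcal X^{(2)}\rangle$ on some neighbourhood of $\mathcal X_0$, then $E$ coincides with a potential with paired kernels on all environments with $|\mathcal X_0|$ neighbours. If $K=3$, then $V_3$ itself is paired.*

The twelve-atom fcc, hcp and icosahedral shells all qualify. For instance, the cubic bond-order invariants $W_4$ and $W_6$ [12] are not functions of the power spectrum on any neighbourhood of these shells, however small.

For total energies, the features of other centres can resolve a degenerate environment [1]. The next result shows that this does not add any analytic potential to the representable class unless the cutoff is at least doubled. We write $\mathcal X_i(r)$ for the environment of atom $i$ with cutoff $r$.

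**Theorem 4.** *Let $E$ be analytic and of order $K$, and let $r_c\le r_F<2r_c$. Models of the form $\sum_i\mathcal F(|\mathcal X_i(r_F)^{(2)}\rangle)$ can approximate $\sum_iE(\mathcal X_i(r_c))$ with arbitrarily small uniform error on structures of at most $3K+1$ atoms if and only if every $V_k$ is paired. In that case one such model is exact for all finite structures.*

One might expect the same pattern at the next body order, with non-linear bispectrum models reproducing only products of bispectrum components. This is false.

**Theorem 5.** *For every $\nu\ge2$ there is an analytic potential of finite order that is a function of $|\mathcal X^{(3)}\rangle$ on all environments, but whose highest kernel is not $\nu$-factorizable. In particular, it is not a polynomial in correlation features of order at most $\nu$.*

Thus, although the bispectrum is also incomplete, non-linear functions of it give exact access to interactions beyond products of features of any prescribed order. It also follows that Theorem 1 is not a formal consequence of counting body orders.

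These results can be compared with earlier work from two directions. In signal processing, $G$ is the familiar ambiguity of second moments in Kam's method [13], and the resulting incompleteness for general functions on the sphere was noted in Ref. [3]. Third moments remove this ambiguity under rank conditions [14,15], and we borrow that argument for one half of Theorem 5. In those settings the expansion coefficients can be varied freely. Our results concern sums of a few delta functions of equal weight, known in every channel at once, for which almost all of the ambiguity has disappeared.

In invariant theory, Weyl's first fundamental theorem [16] says that polynomial invariants of the orthogonal group are polynomials in inner products. Theorem 1 reaches the analogous conclusion with invariance under the group replaced by agreement on degenerate atomic pairs, and Theorem 2 is a stable version of it.

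Our bounds concern the worst case. They do not bound the mean error over a smooth distribution of environments, on which degenerate pairs have probability zero. We have not determined the best number of test neighbours, which for $K\ge3$ lies between $K+1$ and $3K$, nor what additive models can represent when $r_F\ge2r_c$. Within these limits, the decision to include explicit higher-order features can be informed by a linear computation: project the highest-order kernel of the target onto the paired kernels, and measure what remains.

---

# Supplementary material

## 1 Paired kernels

A rotation-invariant measure $\mu$ is the product of a radial measure and the uniform measure on $S^2$. A function $V\in L^2(\mu^K)$ therefore has orthogonal components

$$
V_{\mathbf l}(r_1,\dots,r_K)\in H_{\mathbf l}=H_{l_1}\otimes\dots\otimes H_{l_K}.
$$

The group $G$ acts on all $K$ arguments simultaneously, and trivially on $H_0$. Its normal subgroup $G_0=\prod_{l\ge1}SO(H_l)$ contains the spatial rotations. Let $\Gamma$ and $\Gamma_0$ be the orthogonal projectors onto the invariants of $G$ and $G_0$. Norms of kernels are taken in $L^2(\mu^K)$.

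**Lemma 1.** *For continuous $V$, we have $d_\mu(V)=\|V-\Gamma V\|$. If this vanishes for the normalized volume measure, then $V$ is paired.*

*Proof.* Weyl's theorem [16] states that the $O(n)$-invariant tensors in $(\mathbb R^n)^{\otimes k}$ are spanned by the complete pairings of the factors by the inner product. There are none for odd $k$. Apply this to each $O(H_l)$ and use the addition theorem. The $G$-invariants in $H_{\mathbf l}$ are then spanned by the Legendre products

$$
\prod_{\{a,b\}}P_{l_a}(\omega_{ab}), \tag{S1}
$$

taken over pairings of the arguments of non-zero degree that satisfy $l_a=l_b$.

A continuous invariant of one or two points is a uniform limit of polynomials in their radii and the cosine of their angle. Radial polynomials are also dense in the radial $L^2$ space. Hence the $L^2$ closure of the paired kernels is the range of $\Gamma$, which proves the first claim.

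For the second claim, $V_{\mathbf l}$ is continuous in the radii, so it is $G$-invariant at all radii. Convolve each direction with the normalized kernel $(1+\omega)^L$. This operation is scalar on each $H_l$ and zero for $l>L$. The result is therefore a finite sum of products (S1) with continuous radial coefficients, which is paired by the Weierstrass theorem. It converges uniformly to $V$ as $L\to\infty$. ∎

## 2 Power spectrum

### 2.1 Test environments

For finite sets $S_1,\dots,S_K$, write

$$
V[S]=\sum_{\mathbf x_1\in S_1}\cdots\sum_{\mathbf x_K\in S_K}V(\mathbf x_1,\dots,\mathbf x_K),\qquad \mathcal X_J=\bigcup_{a\in J}S_a .
$$

If the sets are disjoint and $E$ has order $K$, then

$$
\sum_{J\subseteq\{1,\dots,K\}}(-1)^{K-|J|}E(\mathcal X_J)=K!\,V_K[S]. \tag{S2}
$$

Indeed, a tuple of neighbours cancels from the alternating sum unless it meets every $S_a$. Taking the $S_a$ to be single points, and descending in $K$, also shows that $E$ determines its kernels.

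A *test* is a pair of lists $S,S'$ built from seeds $\mathbf w_1,\dots,\mathbf w_K$ in one of the following two ways. We require the points of each list to be distinct, which holds for almost all choices of the continuous parameters.

*Twists.* Take $S_a$ and $S_a'$ to be the two sides of Eq. (1). For $\gamma,\gamma'\in\{0,\alpha,\beta\}$, the rotation $R_{-\gamma-\gamma'}$ carries $(R_\gamma\mathbf w_a,R_{\gamma'}\mathbf w_b)$ to $(R_{-\gamma'}\mathbf w_a,R_{-\gamma}\mathbf w_b)$. This is a bijection from $S_a\times S_b$ to $S_a'\times S_b'$ that preserves Gram matrices, including when $a=b$.

*Flips.* Let $C_N$ be generated by $R_{2\pi/N}$, and let $\sigma$ be the reflection $y\mapsto-y$. Choose $I\subseteq\{1,\dots,K\}$ with

$$
|I|\text{ odd},\qquad |I|\le K/N. \tag{S3}
$$

For $a\in I$, set $S_a=C_N\mathbf w_a$ and $S'_a=\sigma S_a$. For $a\notin I$, choose a mirror $\sigma_a\in\sigma C_N$ and set $S_a=S'_a=\{\mathbf w_a,\sigma_a\mathbf w_a\}$. Then $S_a\times S_b$ is carried onto $S'_a\times S'_b$ by $\sigma$ if both indices are in $I$, and by the identity if neither is. If $a\notin I$ and $b\in I$, the mirror $\sigma_a$ does this, because it preserves $S_a$ and $\sigma_aC_N=\sigma C_N$. The number of atoms is $N|I|+2(K-|I|)\le3K$.

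In every test, $\mathcal X_J$ and $\mathcal X'_J$ thus have the same 3-body correlation for every $J$, and at most $3K$ neighbours. Sections 2.2–2.5 prove the following estimate.

**Proposition.** *Let $V$ be a continuous $O(3)$-invariant kernel in $K$ arguments. If $|V[S]-V[S']|\le\eta$ for every test, then $d_\mu(V)\le\kappa_K\eta$, where $\kappa_K$ depends only on $K$.*

### 2.2 Twists about one axis

Decompose $V=\sum_{\mathbf m}V_{\mathbf m}$ into Fourier components in the $K$ azimuthal angles. Call $\mathbf m\in\mathbb Z^K$ *balanced* if the multiset $\{m_a\}$ equals $\{-m_a\}$. Let $B_z$ be the projector onto the balanced components.

For a twist, put $x=e^{i\alpha}$ and $y=e^{i\beta}$. As a function of the seeds, $V[S]-V[S']=\sum_{\mathbf m}D_{\mathbf m}V_{\mathbf m}$, where

$$
D_{\mathbf m}=\prod_a(1+x^{m_a}+y^{m_a})-\prod_a(1+x^{-m_a}+y^{-m_a}). \tag{S4}
$$

For $m>0$ the polynomial $1+x^m+y^m$ is irreducible over $\mathbb C$, since it defines a smooth projective plane curve. Inverting the variables shows that it is irreducible in $\mathbb C[x^{\pm1},y^{\pm1}]$ for every $m\ne0$. Different values of $m$ give non-associate factors, because their sets of exponents are not translates of each other. By unique factorization, $D_{\mathbf m}=0$ only if $\mathbf m$ is balanced.

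A non-zero $D_{\mathbf m}$ has integer coefficients, so its mean square over $\alpha,\beta$ is at least one. Averaging over seeds and angles gives

$$
\|V-B_zV\|^2\le\sum_{\mathbf m}\overline{|D_{\mathbf m}|^2}\,\|V_{\mathbf m}\|^2\le\eta^2. \tag{S5}
$$

### 2.3 Moving the axis

Given angles $\theta_1,\theta_2,\dots$, rotate the plane of the $\cos m\phi$ and $\sin m\phi$ harmonics by $\theta_m$, in every $H_l$ with $l\ge m$. These maps form a torus in $G_0$. They multiply $V_{\mathbf m}$ by $\exp(i\sum_a\theta_{m_a})$, where $\theta_{-m}=-\theta_m$. Thus $B_z$ is exactly the projector onto the invariants of this torus.

Let $B_{\mathbf e}$ be the corresponding projector for the axis $\mathbf e$, and let $\bar B$ be its average over all axes. Note that $\bar B\Gamma_0=\Gamma_0$.

**Lemma 2.** *If $v\in H_{\mathbf l}$ satisfies $B_{\mathbf e}v=v$ for every axis, then $v$ is $G_0$-invariant.*

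*Proof.* Take $L\ge\max_al_a$, and let $\mathfrak s\subseteq\bigoplus_{l=1}^L\mathfrak{so}(H_l)$ be the Lie algebra of the stabilizer of $v$. It contains the span $\mathfrak t$ of the generators of the tori about all axes.

The image of $\mathfrak t$ in $\mathfrak{so}(H_l)$ is an $SO(3)$-submodule. It contains every skew operator that commutes with rotations about $z$, since these are precisely the generators of the $z$ torus on $H_l$. Its orthogonal complement is therefore an $SO(3)$-module with no non-zero vector fixed by rotations about $z$. Such a module is zero. Hence $\mathfrak s$ projects onto every summand.

The algebras $\mathfrak{so}(2l+1)$ are simple and pairwise non-isomorphic, so Goursat's argument applies. Suppose that $\mathfrak s$ projects onto the sum of the first $k-1$ summands. Its image in the first $k$ summands meets the $k$-th in an ideal. If that ideal were zero, the $k$-th summand would be a quotient of the sum of the earlier ones, which is impossible. So $\mathfrak s$ projects onto the first $k$ summands, and by induction it is the whole sum. The lemma follows because $\prod_{l\le L}SO(H_l)$ is connected. ∎

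### 2.4 High angular momenta

We need a quantitative form of Lemma 2 that is uniform in $\mathbf l$.

**Lemma 3.** *There is $\gamma_K\in(0,1]$ such that $1-\bar B\ge\gamma_K(1-\Gamma_0)$ on every $H_{\mathbf l}$ with $K$ factors.*

*Proof.* We use induction on $K$. The case $K=0$ is trivial. For $K=1$, Schur's lemma gives $\bar B=1/(2l+1)$, so $\gamma_1=2/3$ works.

Let $K\ge2$, and order the factors so that $l_1$ is largest. Since $\bar B\Gamma_0=\Gamma_0$, it suffices to bound $\langle v,\bar Bv\rangle$ away from one for unit vectors with $\Gamma_0v=0$.

If $\mathbf m$ is balanced, then either $m_1=0$, or there is $b\ge2$ such that $m_1+m_b=0$ and the other $K-2$ entries are balanced. The projectors expressing these conditions are diagonal in the same basis, so

$$
B_z\le Q_z+\sum_{b\ge2}Q_z^b\otimes B_z^b .
$$

Here $Q_z$ imposes $m_1=0$, $Q^b_z$ imposes $m_1+m_b=0$, and $B_z^b$ imposes balance on the remaining factors.

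Let $\Lambda^b_\lambda$ project the factors $1,b$ onto total angular momentum $\lambda$. Then

$$
Q^b_z\otimes B^b_z\le\Lambda_0^b\otimes B_z^b+(Q^b_z-\Lambda^b_0)\otimes1 .
$$

The projector $Q^b_z$ has rank one in each irreducible component of $H_{l_1}\otimes H_{l_b}$. Averaging over rotations therefore yields

$$
\bar B\le\frac1{2l_1+1}+\sum_{b\ge2}\Big(\Lambda^b_0\otimes\bar B^b+\sum_{\lambda\ge1}\frac{\Lambda^b_\lambda}{2\lambda+1}\Big).
$$

By induction, $\bar B^b\le1-\gamma_{K-2}+\gamma_{K-2}\Gamma_0^b$, where $\Gamma_0^b$ acts on the remaining factors. The range of $\Lambda_0^b$ is zero unless $l_1=l_b$, in which case it is spanned by the inner-product tensor. Hence the range of $\Lambda_0^b\otimes\Gamma_0^b$ consists of $G_0$-invariants, and this projector annihilates $v$.

Put $q=\max(1-\gamma_{K-2},1/3)<1$. For an integer $\lambda_0\ge1$, put $A_b=\sum_{\lambda\le\lambda_0}\Lambda^b_\lambda$. We obtain

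$$
\langle v,\bar Bv\rangle\le\frac1{2l_1+1}+q\,\Big\|\sum_{b\ge2}A_b\Big\|+\frac K{2\lambda_0+3}. \tag{S6}
$$

The projectors $A_b$ are nearly orthogonal when $l_1$ is large. On $H_{l_1}\otimes H_{l_b}$, the projector $A_b$ has rank $n_b\le(\lambda_0+1)^2$. By Schur's lemma, its partial trace over factor $b$ is $n_b/(2l_1+1)$ times the identity. For $b\ne b'$, taking the trace over the three factors $1,b,b'$ gives

$$
\|A_bA_{b'}\|^2\le\operatorname{tr}(A_bA_{b'})=\frac{n_bn_{b'}}{2l_1+1}.
$$

The norm of $\sum_bA_b$ equals that of the block matrix $(A_bA_{b'})_{b,b'}$, which is at most the largest row sum of the norms of its blocks. Thus

$$
\Big\|\sum_bA_b\Big\|\le1+\frac{K(\lambda_0+1)^2}{\sqrt{2l_1+1}} .
$$

Choose first $\lambda_0$ and then $l_*$, both depending only on $K$, so that the right side of (S6) is at most $(1+q)/2$ whenever $l_1\ge l_*$.

Only finitely many $\mathbf l$ remain. On each of these finite-dimensional spaces, $1-\bar B$ is positive semidefinite, and by Lemma 2 its kernel is the range of $\Gamma_0$. Take $\gamma_K$ to be the minimum of $(1-q)/2$ and their non-zero eigenvalues. ∎

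Since $V$ is rotation invariant, $\langle V,\bar BV\rangle=\langle V,B_zV\rangle$. With $V^0=\Gamma_0V$, Lemma 3 and (S5) give

$$
\|V-V^0\|\le\gamma_K^{-1/2}\eta. \tag{S7}
$$

### 2.5 Flips

Invariance under $G_0$ still allows determinants of $2l+1$ vectors in $H_l$. Decompose $V^0$ orthogonally as $\sum_TV^T$, where $T$ runs over finite sets of positive integers and $(O_l)\in G$ multiplies $V^T$ by $\prod_{l\in T}\det O_l$. Then $V^\varnothing=\Gamma V$.

If $l\in T$, reversing any one vector of an orthonormal basis of $H_l$ reverses $V^T$. Every non-zero tensor component of $V^T$ must then contain each of these basis vectors an odd number of times. Consequently

$$
V^T\ne0,\quad l\in T\quad\Longrightarrow\quad 2l+1\le K. \tag{S8}
$$

Fix $N\ge1$, and let isometries act on functions by composition. Write $\mathsf C$ for the average over $C_N$, which commutes with $\sigma$, and set

$$
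\Pi=\tfrac12\mathsf C(1-\sigma),\qquad u_N=1-2\Pi\in G .
$$

The projector $\Pi$ selects the $\sin m\phi$ harmonics with $m$ a positive multiple of $N$. Its rank on $H_l$ is $\lfloor l/N\rfloor$. So $u_N$ is the identity on $H_l$ for $l<N$, and has determinant $-1$ on $H_N$.

Let $\Pi_I$ act as $\Pi$ on the arguments in $I$ and as $1-\Pi$ on the others. These projectors are mutually orthogonal and sum to one. The part of $V^0$ that is odd under $u_N$ is

$$
\Phi_N=\sum_{|I|\text{ odd}}\Pi_IV^0 .
$$

It is a sum of some of the $V^T$, including all those with $\max T=N$. By (S8),

$$
\|V^0-\Gamma V\|^2\le\sum_{1\le N\le(K-1)/2}\|\Phi_N\|^2. \tag{S9}
$$

Now let $I$ satisfy (S3). For the corresponding flip, as a function of the seeds,

$$
V[S]-V[S']=N^{|I|}\Big[(1-\sigma^{\otimes I})\,\mathsf C^{\otimes I}\otimes\bigotimes_{a\notin I}(1+\sigma_a)\Big]V .
$$

Since $|I|$ is odd, $\Pi^{\otimes I}(1-\sigma^{\otimes I})\mathsf C^{\otimes I}=2\Pi^{\otimes I}$. Applying the projector $\Pi^{\otimes I}$ therefore gives

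$$
\Big\|\Big[\Pi^{\otimes I}\otimes\bigotimes_{a\notin I}(1+\sigma_a)\Big]V\Big\|\le\eta .
$$

Square this, and average independently over the mirrors $\sigma_a$. The mean of $(1+\sigma_a)^2$ is $2(1+\sigma\mathsf C)$. This operator equals $0$ on the range of $\Pi$, $4$ on the $\sigma$-even part of the range of $\mathsf C$, and $2$ on the kernel of $\mathsf C$. It thus dominates $1-\Pi$, and so $\|\Pi_IV\|\le\eta$. If $Z$ is the sum of the $\Pi_I$ that satisfy (S3), then (S7) gives

$$
\|Z\Phi_N\|=\|ZV^0\|\le\big(2^{K/2}+\gamma_K^{-1/2}\big)\eta. \tag{S10}
$$

It remains to control the sets with $|I|>K/N$, which we have not tested. Because $G_0$ is normal in $G$, the kernel $\Phi_N$ is $G_0$-invariant, and in particular rotation invariant. The rotational average of $\Pi$ on $H_l$ is the scalar $\lfloor l/N\rfloor/(2l+1)\le1/(2N)$. Summing the expectation of $\Pi$ over the $K$ arguments gives

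$$
\sum_I|I|\,\|\Pi_I\Phi_N\|^2\le\frac K{2N}\|\Phi_N\|^2 .
$$

The sets with $|I|>K/N$ therefore carry at most half of $\|\Phi_N\|^2$, so that $\|\Phi_N\|^2\le2\|Z\Phi_N\|^2$. Combining this with (S7), (S9), (S10) and Lemma 1 proves the Proposition, with

$$
\kappa_K^2=\gamma_K^{-1}+K\big(2^{K/2}+\gamma_K^{-1/2}\big)^2. \qquad ∎
$$

### 2.6 Classification and error bound

*Proof of Theorem 2.* Let $\varepsilon$ be the supremum in the statement. For any test, $\mathcal F$ takes the same value on $\mathcal X_J$ and $\mathcal X'_J$, so $|E(\mathcal X_J)-E(\mathcal X'_J)|\le2\varepsilon$. By (S2), the Proposition applies to $V_K$ with $\eta=2^{K+1}\varepsilon/K!$. This gives $c_K=K!/(2^{K+1}\kappa_K)$. The stated value of $c_3$ is derived in Section 3. ∎

*Proof of Theorem 1.* Summing a product of one- and two-argument invariants over all indices gives a product of sums over distances and triangles. The contribution of a paired kernel to (2) is a limit of linear combinations of such products, so it is determined by $|\mathcal X^{(2)}\rangle$. Thus (iii) implies (ii), which clearly implies (i).

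Assume (i). Theorem 2 with the volume measure, together with Lemma 1, shows that $V_K$ is paired. Subtracting its contribution leaves a potential of order $K-1$ that still satisfies (i). Induction gives (iii). ∎

For $K\ge3$, the number $3K$ cannot be replaced by $K$. Multiply any unpaired kernel by $\prod_{a<b}(r_a-r_b)^2$. It remains unpaired by Lemma 1. On environments with at most $K$ neighbours, the resulting potential vanishes unless there are $K$ distinct distances. This condition can be read from $|\mathcal X^{(2)}\rangle$, and when it holds the triangles determine the Gram matrix.

## 3 Four-body terms

For $K=3$, each $V_{\mathbf l}$ is a multiple of the Wigner $3j$ tensor. The degrees satisfy the triangle inequalities and have an even sum. The component is paired if one degree vanishes, and is otherwise orthogonal to all paired kernels, by (S1).

Suppose that all $l_a\ge1$. Rotation invariance forces $m_1+m_2+m_3=0$, so $\mathbf m$ is balanced exactly when some entry is zero. Each event $m_a=0$ carries a fraction $1/(2l_a+1)$ of the squared norm, and any two of these events imply the third. The balanced fraction is therefore

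$$
\sum_a\frac1{2l_a+1}-2\begin{pmatrix}l_1&l_2&l_3\\0&0&0\end{pmatrix}^2 .
$$

For $(1,1,2)$ this is $13/15-4/15=3/5$, and for $(1,2,3)$ it is $71/105-18/105<3/5$. In all other cases, up to order, the first sum alone is at most $3/5$. The unbalanced components thus have total squared norm at least $\tfrac25d_\mu(V_3)^2$.

Now expand (S4) for non-zero $m_a$ with zero sum. The terms that use at most two of the symbols $1,x,y$ are together invariant under $\mathbf m\to-\mathbf m$, so they cancel. What remains is

$$
D_{\mathbf m}=\sum_{a\ne b}\big(x^{m_a}y^{m_b}-x^{-m_a}y^{-m_b}\big).
$$

No positive term cancels a negative one, since $m_a=-m_c$ would force an entry to vanish. Hence $\overline{|D_{\mathbf m}|^2}\ge12$.

Finally, $S_a$ and $S_a'$ are mirror images in a twist. Only the four sets with $|J|\ge2$ contribute to the difference of the two sums (S2), so we may take $\eta=8\varepsilon/3!$ in (S5). This gives

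$$
12\cdot\tfrac25\,d_\mu(V_3)^2\le\tfrac{16}9\,\varepsilon^2,
$$

which is $\varepsilon\ge\sqrt{27/10}\;d_\mu(V_3)$. ∎

## 4 Vibrations of a symmetric shell

*Proof of Theorem 3.* Let $n=|\mathcal X_0|$, and let $M$ average one argument over the sphere of radius $r_c/2$. Insert $1=(1-M)+M$ in every argument of (2). On environments with $n$ neighbours, summing over an averaged argument only produces a factor $n$. On these environments we can therefore write $E$ in the form (2) with new analytic kernels $\tilde V_k$ that are *centred*, meaning that $M$ annihilates them in each argument.

Suppose that some $\tilde V_k$ is not paired, and take the largest such $k$. Subtract the terms of higher order. What remains is still a function of $|\mathcal X^{(2)}\rangle$ near $\mathcal X_0$.

Take the threefold axis as $z$. The off-axis atoms of $\mathcal X_0$ form at least $k$ triangles of the kind in Eq. (1), with $(\alpha,\beta)=(2\pi/3,-2\pi/3)$. For these angles the twist maps $\mathcal X_0$ to itself. For nearby angles and seeds, both environments thus lie in the given neighbourhood. They have the same correlation, because an atom on the axis forms the same triangle with all rotated copies of a seed.

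For each of $k$ chosen triangles, take two seeds $\mathbf w_a,\mathbf w_a'$ near the original one, and keep all other seeds fixed. Form the alternating sum, over the $2^k$ choices, of the energy difference across the twist. Only tuples that meet all $k$ triangles survive. Writing $f_{\alpha\beta}(\mathbf w)=\tilde V_k[S]-\tilde V_k[S']$, we obtain

$$
\Big[\bigotimes_{a=1}^k(\delta_{\mathbf w_a}-\delta_{\mathbf w'_a})\Big]f_{\alpha\beta}=0,
$$

where $\delta$ denotes evaluation. This holds on an open set of angles and seeds. The punctured ball is connected, so by analyticity it holds for all of them.

Rotations preserve the averaging sphere, so $f_{\alpha\beta}$ is centred. Averaging over all the $\mathbf w'_a$ therefore gives $f_{\alpha\beta}=0$.

Equations (S5) and (S7) used only twists. With the volume measure they now show that $\tilde V_k$ is $G_0$-invariant. Since $k\le4$, only $N=1$ can occur in (S9). But $u_1=\sigma$ is a spatial reflection, so $\Phi_1=0$. Lemma 1 shows that $\tilde V_k$ is paired, a contradiction.

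If $K=3$, then $\tilde V_3=(1-M)^{\otimes3}V_3$ differs from $V_3$ by invariant functions of at most two arguments. Hence $V_3$ is paired as well. ∎

## 5 Total energies

*Proof of Theorem 4.* The correlation with cutoff $r_F$ determines the one with cutoff $r_c$. Paired kernels therefore give an exact model, by Theorem 1.

For the converse we may assume $K\ge3$, since kernels of lower order are always paired. Consider any test whose seeds lie in the set

$$
|\mathbf w_a|<r_c,\qquad z_1>r_F/2,\qquad z_a<-r_F/2\quad(a\ge2).
$$

This set is open, and it is non-empty because $r_F<2r_c$. Every atom of $S_a$ or $S'_a$ has the same radius and height as its seed. Thus $S_1$ is farther than $r_F$ from every other $S_a$, and likewise for $S'$.

Take the alternating sum over $J$ of the total energies of the structures $\{\mathbf 0\}\cup\mathcal X_J$. The contribution of an atom of $S_1$ does not depend on whether $2\in J$, so it cancels. The contribution of an atom of $S_a$ with $a\ge2$ does not depend on whether $1\in J$, so it cancels too. This holds for both the target and the model. Only the atom at the origin remains, and its environment is $\mathcal X_J$ for either cutoff.

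The model therefore gives the same alternating sum for $S$ and $S'$. By (S2), a model with uniform error $\varepsilon$ implies

$$
K!\,\big|V_K[S]-V_K[S']\big|\le2^{K+1}\varepsilon .
$$

Since $\varepsilon$ can be arbitrarily small, $V_K[S]=V_K[S']$. For each choice of the other test parameters, this identity holds on an open set of seeds, and so for all seeds by analyticity. The Proposition with $\eta=0$ and Lemma 1 show that $V_K$ is paired. We subtract its site contribution from both $E$ and $\mathcal F$, and conclude by induction on $K$. ∎

Analyticity cannot simply be dropped. Let $\varphi$ be smooth, positive on an interval $(s,t)$ with $0<s<t<r_c/2$, and zero elsewhere. The site potentials

$$
\Big(\sum_j\varphi(r_j)\Big)^3\qquad\text{and}\qquad\sum_j\varphi(r_j)\Big(\varphi(r_j)+\sum_k\varphi(|\mathbf r_j-\mathbf r_k|)\Big)^2
$$

give the same total energy, and the first is paired. Fix $r_1\in(s,t)$, and $r_2=r_3$ slightly larger than $t$. The cubic kernel of the second potential is then proportional to $\psi(\omega_{12})\psi(\omega_{13})$, with $\psi$ non-constant. It has a non-zero component in some $H_{2l}\otimes H_l\otimes H_l$ with $l\ge1$, so it is not paired.

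## 6 Bispectrum

*Proof of Theorem 5.* Take radial polynomials $g_n$ that are orthonormal for the volume measure, and define

$$
c_{nl}=\sum_j\sum_m g_n(r_j)Y_{lm}(\hat{\mathbf r}_j)\,Y_{lm}\in H_l,\qquad 1\le l\le\nu,\quad1\le n\le2l+1 .
$$

A homogeneous $O(3)$-invariant polynomial in these coefficients is an analytic potential, whose only kernel is its polarization. Let

$$
\Delta(c)=\prod_{l=1}^\nu\det\big(\langle c_{nl},c_{n'l}\rangle\big)_{n,n'},
$$

and let $p$ be its degree. Regard $c_{11}$ as a vector and $c_{1\nu}$ as a homogeneous harmonic polynomial. Then $h(c)=c_{1\nu}(c_{11})$ is an invariant of degree $\nu+1$. We claim that

$$
E=\Delta\,h^{p},
$$

which has order $D=p(\nu+2)$, has the required properties.

*The bispectrum determines $E$.* We recover one angular channel at a time, following the approach of Refs. [14,15]. Let two environments have the same 4-body correlation, and coefficients $c$ and $c'$. They have the same power spectrum, and hence the same $\Delta$. If $\Delta=0$, both values of $E$ vanish.

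Otherwise the $c_{nl}$ form a basis of each $H_l$, and $c'_{nl}=O_lc_{nl}$ with $O_l$ orthogonal. After rotating or reflecting the second environment, we may assume $O_1=1$. Suppose that $O_l=1$ for some $l<\nu$. The integrals $\int_{S^2}c_{n1}\,c_{n'l}\,c_{n'',l+1}$ are fixed by the 4-body correlation. Therefore the range of $O_{l+1}-1$ is orthogonal to all products of elements of $H_1$ and $H_l$. The span of these products contains $H_{l+1}$, so $O_{l+1}=1$. By induction $c'=c$, and the two values of $E$ agree.

*The kernel is not $\nu$-factorizable.* Suppose that it were. Project every argument orthogonally onto the span of the functions $g_nY_{lm}$ used above. This projection is continuous, commutes with $O(3)$, preserves products over blocks and fixes the kernel of $E$. Its range is finite dimensional, so limits of linear combinations become linear combinations. As a polynomial in $c$, $E$ would then be a linear combination of products of homogeneous invariants of degrees between $1$ and $\nu$. Each product has total degree $D$, and so at least $D/\nu$ factors. This polynomial identity extends to complex $c$.

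Let $c^*$ have $c_{11}=(1,i,0)$, $c_{1\nu}=(x-iy)^\nu$ and all other coefficients zero. Then $h(c^*)=2^\nu\ne0$. A rotation about $z$ multiplies these two coefficients by $\zeta$ and $\zeta^{-\nu}$, where $\zeta$ ranges over the unit circle. An invariant of bidegree $(a,b)$ in them can thus be non-zero at $c^*$ only if $a=\nu b$. It follows that every homogeneous invariant of degree between $1$ and $\nu$ vanishes at $c^*$.

Choose $c^0$ with $\Delta(c^0)\ne0$, and restrict to the line $c^0+tc^*$. Each factor of degree $d\le\nu$ has degree at most $d-1$ in $t$. The degree of $E$ in $t$ would therefore be at most

$$
D-\frac D\nu=p\Big(\nu+1-\frac2\nu\Big).
$$

However, $h^p$ has degree exactly $p(\nu+1)$ in $t$, and $\Delta$ does not vanish identically on the line. This is a contradiction.

Finally, a polynomial in correlation features of order at most $\nu$ has $\nu$-factorizable kernels, and kernels are unique by Section 2.1. Hence $E$ is not such a polynomial. ∎
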